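\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower Bounds for Private Stochastic Non-Convex Optimization:\\ Passes, Batch Sizes, and the Exponent $3/7$}
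\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganesh, Liu, Oh and Thakurta gave a differentially private algorithm for finding stationary points of a non-convex population risk. It reads each sample once, through two gradient oracles with fixed batch sizes, and the privacy term in its error is $\theta^{3/7}$, where $\theta=\sqrt d/(n\eps)$. Other one-pass algorithms reach $\theta^{1/2}$, while the known lower bound is $\theta$. We determine how far this approach can go.

We prove that every one-pass algorithm whose queries are $(\eps,\delta)$-private has error $\Omega(n^{-1/3}+\theta^{1/2})$. The bound holds already in logarithmic dimension, and it allows arbitrary noise, derivatives of all orders, and polynomially many evaluations of each sample. We also obtain the tradeoff between error and number of passes, which ends at $\theta^{2/3}$.

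We then explain the exponent $3/7$. In high dimension, algorithms that privatize disjoint batches separately fall into a hierarchy according to the batch sizes they use. Its optimal exponents are exactly $\frac13,\frac25,\frac37,\frac49,\dots$. The two oracles of Ganesh et al.\ lie in the third class. No rule for querying them improves the rate uniformly over the losses those authors allow, even in its dependence on the Lipschitz constant, the smoothness and the initial gap.
\end{abstract}

\section{Introduction}

A randomized mechanism $\mathcal A$ is $(\eps,\delta)$-differentially private (DP) \cite{DR14} if
\[
\Pr[\mathcal A(\cD)\in E]\le e^{\eps}\Pr[\mathcal A(\cD')\in E]+\delta
\]
for every event $E$ and all datasets $\cD,\cD'$ that differ in one record. Here a record is a loss function on $\R^d$, which is $G$-Lipschitz, $M$-smooth and $\rho$-Hessian Lipschitz but need not be convex. A dataset $\cD=(f_1,\dots,f_n)$ drawn i.i.d.\ from $\cP$ has empirical risk $F_\cD=\frac1n\sum_if_i$ and population risk $F_\cP=\E_{f\sim\cP}f$. The risk at the origin exceeds its infimum by at most $B$, and the goal is an approximate stationary point.

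\begin{definition}[Stationary points]
A point $x$ is an $\alpha$-FOSP of $F$ if $\|\nabla F(x)\|\le\alpha$. It is an $\alpha$-SOSP if also $\nabla^2F(x)\succeq-\sqrt{\rho\alpha}\,I$.
\end{definition}

Write $\theta=\sqrt d/(n\eps)$. Ganesh, Liu, Oh and Thakurta \cite{GLOT23} approach this problem through two oracles. The oracle $\cO_1$ returns a noisy gradient at one point, and $\cO_2$ returns a noisy difference of the gradients at two points. For the population risk, each call uses a fresh batch, of size $b_1$ or $b_2$ respectively. A rule based on the drift of the iterates decides which oracle to call. Up to logarithms, the resulting bound for an $\alpha$-SOSP is
\begin{equation}\label{eq:source}
\alpha=(BGM/n)^{1/3}+G^{1/7}(BM)^{3/7}\,\theta^{3/7}.
\end{equation}
For the empirical risk they reuse the data and obtain $(BGM)^{1/3}\theta^{2/3}$.

They suggest that \eqref{eq:source} might be improved, and Liu and Talwar \cite{LT25} later raised the exponent to $1/2$. This matches the one-pass rate of Arora et al.\ \cite{ABG23} for FOSPs. The lower bound of \cite{ABG23} is only $n^{-1/2}+\theta$. Two questions therefore remain. Could a better rule have obtained $1/2$ from the same two oracles? Can one pass over the data give more than $1/2$? We answer both in the negative, in the models described next.

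\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithms and risk & Earlier LB & Our LB & Matching upper bound\\
\hline\hline
Oracles $\cO_1,\cO_2$, population & $n^{-1/2}+\theta$ & $\theta^{3/7}$ & \cite{GLOT23}, Theorem~\ref{thm:upper}\\
Class $m$, population & $n^{-1/2}+\theta$ & $\theta^{m/(2m+1)}$ & Theorem~\ref{thm:upper}\\
One pass, population & $n^{-1/2}+\theta$ & $n^{-1/3}+\theta^{1/2}$ & \cite{ABG23,LT25}\\
$R$ passes, empirical & $\theta$ & $(nR)^{-1/3}+\theta^{1/2}R^{-1/4}+\theta^{2/3}$ & Theorem~\ref{thm:upperR}\\
\hline
\end{tabular}
\caption{Lower bounds (LB) on $\alpha$ for $G=M=B=1$. The earlier bounds are from \cite{ABG23} and apply to all private algorithms. The first two rows take $\rho=1/\alpha$ and $d=\tilde\Omega(\alpha^{-2})$. The last two take $\rho=1$ and logarithmic or larger $d$. The last row concerns $\alpha\gtrsim n^{-1/2}$, and its upper bound needs $R\gtrsim\log n$. Upper bounds match up to logarithms.}
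\label{tab:main}
\end{table}

\subsection{Main results}

We consider algorithms that evaluate the losses, and any of their derivatives, at points of their choice. We require that the sequence of queries be private. The algorithms of \cite{GLOT23,ABG23,LT25} have this property, since they privatize all their iterates. Our lower bounds hold for finding a list that contains an $\alpha$-FOSP. They therefore also hold for SOSPs, and a final selection step cannot circumvent them. Table~\ref{tab:main} gives a summary.

\paragraph{The number of passes.}
Suppose that each sample is read in at most $R$ rounds, where $R\le BM/(G\alpha)$. Theorem~\ref{thm:passes} shows that
\[
n=\Omega\Big(\frac{BGM}{R\,\alpha^3}+\frac{BM\sqrt d}{\sqrt R\,\eps\alpha^2}\Big).
\]
For $R=1$, this makes the rate $n^{-1/3}+\theta^{1/2}$ of \cite{ABG23,LT25} optimal up to logarithms. Noise may be correlated across rounds, and the algorithm may keep any secret state. For the largest $R$, the privacy term becomes the empirical rate of \cite{GLOT23}, and further passes do not help. The dimension need only be logarithmic in the number of queries and the other parameters.

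\paragraph{The number of batch sizes.}
Now let the batches be disjoint, with each batch releasing one private message. We say that the algorithm has class $2k$ if it uses $k$ fixed batch sizes. It has class $2k+1$ if, in addition, it may use batches of any size to estimate a gradient at a single point. Thus one-pass DP-SGD has class $1$, and every algorithm built from the oracles of \cite{GLOT23} has class $3$. Theorems~\ref{thm:class} and~\ref{thm:upper} show that in high dimension the sample complexity of class $m$ is
\[
\tilde\Theta\Big(\frac{BM\sqrt d}{\eps\alpha^2}\Big(\frac G\alpha\Big)^{1/m}\Big).
\]
For $m=3$, solving for $\alpha$ gives exactly the second term of \eqref{eq:source}. Merely letting $\cO_2$ use both batch sizes raises the exponent to $4/9$. No constant number of batch sizes reaches $1/2$.

\paragraph{Scope.}
Our bounds do not cover algorithms for which only the final output is private. The hierarchy is tight when $\rho$ is of order $M^2/\alpha$. This is the top of the range allowed in \cite{GLOT23}, whose bound \eqref{eq:source} depends on $\rho$ only through logarithms. For smaller $\rho$, Theorem~\ref{thm:class} gives a weaker bound that we do not claim is tight. The upper bounds proved here are for FOSPs.

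\subsection{Our techniques}

\paragraph{A chain of mean estimation problems.}
The hard risk has $T$ stages. To leave stage $j$, an algorithm must find a point correlated with a hidden vector $u_j$ of norm about one. Samples read during that stage show $u_j$ under noise of norm $s$, and samples read earlier show nothing about it. A private algorithm needs about $s\sqrt d/\eps$ of these hints. Smoothness forces the length of a stage to be proportional to $s$, so $Ts\approx BM/\alpha^2$.

The total cost is thus the same for every $s$ between $1$ and $G/\alpha$. The efficient batch size, however, is $s\sqrt d/\eps$. A larger batch still clears only one stage, and smaller batches each pay for their own privacy noise. The hierarchy follows by choosing $s$ far from every batch size the algorithm has.

\paragraph{Keeping the full dimension.}
The standard non-convex chain \cite{CDHS20,ACD23} occupies a ball of radius $\sqrt T$. There an estimate with correlation $1/\sqrt T$ can be scaled up to clear a stage, and our argument would lose a factor $\sqrt T$. Giving each stage its own $d/T$ coordinates loses the same factor. We construct two chains in which all stages reuse one $d$-dimensional ball of constant radius. The \emph{clock chain} records progress in a single public coordinate. The \emph{latch chain} records it in a second hidden block, which needs more dimensions but permits short stages.

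\paragraph{Fingerprinting at a stopping time.}
Fingerprinting shows that an accurate estimate is correlated with the noise in the data. Two features obstruct it here. The algorithm may try many points, of which only one need be accurate. Also, an accurate point reveals $u_j$ exactly. We select a point by a randomized stopping rule that fires no later than the first accurate query. The rule is Lipschitz in $u_j$, with a constant independent of the number of queries, so Gaussian integration by parts applies. All the selected points come from a single run, which lets us charge all stages to one privacy budget.

\subsection{Further related work}

The closest earlier work is that of Menart and Nikolov \cite{MN25}. They prove gradient complexity lower bounds for optimizers that receive private messages about minibatches, with stronger bounds for small batches. Their results concern the excess risk of convex losses. Our batch model is in the same spirit as theirs.

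For non-convex losses, Tran and Cutkosky \cite{TC22} and Arora et al.\ \cite{ABG23} obtain the empirical exponent $2/3$ for FOSPs. Lowy, Ullman and Wright \cite{LUW24} improve on it in low dimension using exponential time. Tao et al.\ \cite{TZY25} question the saddle-escape analysis of \cite{GLOT23} and prove the exponent $2/5$ for a variant. Our proofs do not depend on that analysis. Our algorithm combines SPIDER \cite{FLLZ18} with the tree of batch sizes of \cite{ABG23}, with the depth of the tree as a parameter.

Randomly embedded chains, soft projections and noise confined to the frontier of the chain come from \cite{CDHS20,ACD23}. The latter proves a non-private $\Omega(\alpha^{-3})$ bound under second-moment assumptions. Recent non-private bounds treat sample reuse \cite{CWZ26} and individually smooth finite sums. In particular, a construction of Peng et al., presented in \cite[Appendix D]{Zho26}, spreads weak hints over all samples and uses one block of coordinates per stage. The idea of a hidden valley running against a public slope, which we use in the clock chain, goes back to Vavasis \cite{Vav93}; see also \cite{BM20}. Our privacy argument builds on fingerprinting \cite{BUV14,DSS15} and the score attack \cite{CWZ23}. Lemma~\ref{lem:posterior}(a) is a version of the Fisher information bound of \cite{CCV24}.

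\section{Preliminary}\label{sec:prelim}

The letters $C,c$ denote positive absolute constants, which may change from line to line. Vector norms are Euclidean, and norms of higher derivatives are operator norms. The absolute constant $C_0\ge1$ is fixed in the proof of Lemma~\ref{lem:instance}.

\begin{assumption}\label{ass}
Every loss is \emph{admissible}: it is infinitely differentiable, $G$-Lipschitz, $M$-smooth and $\rho$-Hessian Lipschitz on $\R^d$. The risk $F$ under consideration satisfies $F(0)-\inf F\le B$. The parameters satisfy $\eps\in(0,1]$, $\delta\in(0,1)$ and
\[
BM\le G^2,\qquad \alpha\le\frac{BM}{2C_0G},\qquad \frac{M^2}G\le\rho\le\frac{M^2}\alpha,\qquad \delta\log\frac e\delta\le\frac{\eps^2\alpha}{Gd}.
\]
\end{assumption}

This assumption is in force throughout. Privacy is required only on datasets of admissible losses. We write
\[
S=\frac{G}{C_0\alpha},\qquad A=\frac{BM}{(C_0\alpha)^2},\qquad\text{so that}\qquad 2S\le A\le S^2.
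\]

\begin{definition}[Local algorithms]
In round $t$, a local algorithm names a batch $J_t\subseteq[n]$ and a nonempty list $X_t$ of points. It then receives the value and all derivatives of $f_i$ at $x$, for all $i\in J_t$ and $x\in X_t$. The last round has an empty batch, and its list is the output. At most $Q$ points are named in total.

The algorithm makes $R$ \emph{passes} if each index lies in at most $R$ batches. It is \emph{transcript-private} if $(J_t,X_t)_t$ is $(\eps,\delta)$-DP, and \emph{point-private} if $(X_t)_t$ is $(\eps,\delta)$-DP. It \emph{solves} the population (or empirical) problem if, on every instance, its output contains an $\alpha$-FOSP of $F_\cP$ (or $F_\cD$) with probability at least $2/3$.
\end{definition}

Point privacy is the weaker requirement, and it permits secret shuffling and subsampling. On inadmissible inputs we extend an algorithm arbitrarily, subject to the same resource limits. We put $\ell=\log(nQS/\eps)$.

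\begin{definition}[Batch-private algorithms]
A local algorithm is \emph{batch-private} if its batches are disjoint and round $t$ releases a message $Y_t$, computed from that round's answers by an $(\eps,\delta)$-DP mechanism with fresh coins. The batch, the points and the mechanism are chosen from the earlier messages and public coins. A round is a \emph{one-point round} if its mechanism uses only the gradients at a single point.

The algorithm has \emph{class $2k$} if the sizes of its nonempty batches lie in a set of $k$ integers. It has \emph{class $2k+1$} if this is required only of rounds that are not one-point rounds. The set may depend on all problem parameters, but not on the instance.
\end{definition}

By parallel composition, a batch-private algorithm is transcript-private, and it makes one pass. Our lower bounds use privacy only through the following lemma.

\begin{lemma}\label{lem:posterior}
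Let admissible losses be generated from independent seeds, and let $Y$ be the output of an $(\eps,\delta)$-DP mechanism run on them. Let $\xi\sim\cN(0,\Sigma)$, with $\Sigma\preceq I_D$, be a function of one seed. Suppose that $D\delta\log(e/\delta)\le\eps^2$. Then:
\begin{itemize}
\item[(a)] $\E\|\E[\xi\mid Y]\|^2\le64\eps^2$;
\item[(b)] $\E\max_{j\le T}|\ip{e_j}{\xi}|\le C\sqrt{\log 2T}$ for any functions $e_1,\dots,e_T$ of $Y$ with $\|e_j\|\le1$.
\end{itemize}
\end{lemma}

The proofs of this and all later statements are in the appendices.

\section{Lower bounds for stationary points}\label{sec:lower}

\subsection{Meta framework}

We first build a function of the progress variables, then embed it along hidden directions, and finally add noisy hints. The variables are $h\in\R$ and $a,\hat a\in\R^T$. The region in which stage $j$ has not been cleared is the open set
\[
\cR_j=\{(h,a,\hat a):\ |a_k|<\tfrac14\text{ and }|\hat a_k|<\tfrac14\text{ for all }k\ge j\}.
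\]

\begin{definition}[Chain]\label{def:chain}
A chain of length $T$ consists of smooth functions $H,g_1,\dots,g_T$ of $(h,a,\hat a)$ with the following properties. We call the $g_j$ gates. Properties (ii)--(iv) are required only where $\|a\|_\infty\le240$.
\begin{itemize}
\item[(i)] On $\cR_j$ we have $g_k=0$ for $k>j$, and the functions $g_1,\dots,g_j$ and $H+g_ja_j$ do not depend on $(a_k,\hat a_k)_{k\ge j}$.
\item[(ii)] $\|\nabla H\|\ge1/3$ on $\cR_T$, and $H(0)-H\le CT$.
\item[(iii)] $w\,\partial_wH\ge0$ for every coordinate $w$ of $(a,\hat a)$ with $|w|\ge5$.
\item[(iv)] Near any point, at most three gates are nonzero, and $H$ and the gates depend on at most four consecutive coordinates of $a$. The gates and their first three derivatives have norm at most $C$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:chains}
For every $T\ge2$ the following chains exist, with bounds valid where $\|a\|_\infty\le240$.
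\begin{itemize}
\item The \emph{clock chain} does not depend on $\hat a$, and the first three derivatives of $H$ have norm at most $CT$.
\item The \emph{latch chain} does not depend on $h$. It has $\|\nabla_aH\|\le C$ and $\|\nabla_{\hat a}H\|\le C\sqrt T$, and the second and third derivatives of $H$ have norm at most $C$.
\end{itemize}
\end{lemma}

\paragraph{The instance.}
To lighten notation we work in dimension $2d+1$, which affects only constants. Write $x=(h,y,\hat y)\in\R\times\R^d\times\R^d$. Fix a noise level $s\in[1,S]$ and a chain of length $T=\lfloor A/s\rfloor$. The clock chain is used only with $s=S$.

Fix a smooth nondecreasing function $\sigma_{0,1}$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\sigma_{p,q}(w)=\sigma_{0,1}(\frac{w-p}{q-p})$, and define
\[
\pi_L(y)=\frac{y}{\|y\|}\int_0^{\|y\|}(1-\sigma_{2L,3L}),\qquad \varphi_L(y)=\int_0^{\|y\|}\sigma_{L,2L}.
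\]
The map $\pi_L$ is $1$-Lipschitz, equals the identity for $\|y\|\le2L$, and has norm at most $3L$. For $1\le k\le3$, the $k$th derivatives of $\pi_L$ and $\varphi_L$ have norm at most $CL^{1-k}$.

Take $L=40$ and $\hat L=20\sqrt T$. Draw independent hidden directions $u_j,\hat u_j\sim\cN(0,I_d/d)$, and set
\[
a_j=\ip{u_j}{\pi_L(y)},\qquad \hat a_j=\ip{\hat u_j}{\pi_{\hat L}(\hat y)}.
\]
For the clock chain set $\hat a=0$ instead. We write $x\in\cR_j$ when $(h,a,\hat a)\in\cR_j$. Let
\[
\bar F(x)=H(h,a,\hat a)+\Lambda\varphi_L(y)+\hat\Lambda\varphi_{\hat L}(\hat y),
\]
where $\Lambda=1+2\sup\|\nabla_aH\|$ and $\hat\Lambda=1+2\sup\|\nabla_{\hat a}H\|$, with suprema over $\|a\|_\infty\le240$.

The seed of sample $i$ consists of independent standard Gaussian vectors $\xi_{i1},\dots,\xi_{iT}\in\R^d$ and $\zeta_i\in\R^{2d+1}$. Its \emph{hints} are $z_{ij}=u_j+s\xi_{ij}/\sqrt d$. With the truncations $\tilde z_{ij}=z_{ij}\one\{\|z_{ij}\|\le4s\}$ and $\tilde\zeta_i=\zeta_i\one\{\|\zeta_i\|\le3\sqrt d\}$, define
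\begin{equation}\label{eq:loss}
\bar f_i(x)=\bar F(x)-\sum_{j=1}^Tg_j(h,a,\hat a)\,\ip{\tilde z_{ij}-u_j}{\pi_L(y)}+\frac S{\sqrt d}\ip{\tilde\zeta_i}{x}.
\end{equation}
For the clock chain we drop the last term. The actual loss is
\[
f_i(x)=25\alpha r\,\bar f_i(x/r),\qquad r=C_0s\alpha/M.
\]
This rescaling is public, so we describe all points in the coordinates of $\bar f_i$.

Let $\cG$ be the event that every matrix formed by at most four consecutive $u_j$ has its singular values in $[1/2,2]$. For the latch chain, $\cG$ requires the same of $(\hat u_1,\dots,\hat u_T)$. Put $K=1$ for the clock chain and $K=T$ for the latch chain. In the rest of this subsection we assume $d\ge CK\ell$.

\begin{lemma}\label{lem:instance}
We have $\Pr[\cG^c]\le CTe^{-cd}$. On $\cG$, the following hold.
\begin{itemize}
\item[(a)] For every seed, $f_i$ is $G$-Lipschitz, $M$-smooth and $(M^2/G)(S/s)$-Hessian Lipschitz.
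\item[(b)] $F_\cP(0)-\inf F_\cP\le B$, and $F_\cP$ has no $\alpha$-FOSP in $\cR_T$.
\item[(c)] For the clock chain and $n\ge CS^2$, statement (b) holds for $F_\cD$ with probability at least $0.99$.
\end{itemize}
\end{lemma}

\paragraph{Stages.}
Run a local algorithm on this instance. Each named point $(h,y,\hat y)$ contributes two \emph{candidates}, $\pi_L(y)$ and $-\pi_L(y)$. List them in order as $v_1,v_2,\dots$. There are at most $2Q$ of them, and $\|v_q\|\le120$. Let
\[
\lambda=10^{-6}d,\qquad \psi(w)=\min\{1,e^{\lambda(w-1/4)}\},
\]
and let $\omega_{qj}$ be independent uniform variables in $[0,1]$, used only in the analysis. Candidate $q$ \emph{triggers} $j$ if $\omega_{qj}\le\psi(\ip{u_j}{v_q})$.

Let $q_j$ be the first candidate that, for some $k\ge j$, triggers $k$ or comes from a point with $|\hat a_k|\ge1/4$. Let $t_j$ be its round. Both are infinite if there is no such candidate, and we put $t_0=1$. Then $t_0\le t_1\le\dots\le t_T$, and
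\begin{equation}\label{eq:before}
\text{every point named before round $t_j$ lies in $\cR_j$.}
\end{equation}
\emph{Stage $j$} consists of the rounds $t$ with $t_{j-1}\le t<t_j$. Let $I_j$ be the union of its batches, and put $\Xi_j=\sum_{i\in I_j}\xi_{ij}$. Finally, let $\cH$ collect the hidden directions and the $\omega_{qj}$. The seeds are independent of $\cH$.

The next lemma says that every stage leaves a trace of the noise in the hints read during it.

\begin{lemma}[Fingerprinting at a stopping time]\label{lem:finger}
Suppose that a local algorithm names a point outside $\cR_T$ with probability at least $0.62$. Then there are vectors $e_1,\dots,e_T$ of norm at most one, determined by $\cH$ and the named points and vanishing off $\cG$, with the following property. If an event $\cC$ is determined by the sizes and types (one-point or not) of the rounds in stage $j$, and $\Pr[\cC]\ge3/4$, then
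\begin{equation}\label{eq:finger}
\E\big[\one_\cC\ip{e_j}{\Xi_j}\big]=\sum_{i=1}^n\E\big[\one_\cC\ip{e_j}{\xi_{ij}}\big]\ge cs\sqrt d.
\end{equation}
Moreover, $\E\|\Xi_j\|^2=d\,\E|I_j|$.
\end{lemma}

\subsection{The number of passes}

A sample that is read $R$ times belongs to at most $R$ stages. Privacy then limits its total contribution to \eqref{eq:finger} to $O(\eps\sqrt R)$. Applying this to the clock chain gives our first main result.

\begin{theorem}[Passes]\label{thm:passes}
Let $d\ge C\ell$ and $\bar R=\min\{R,BM/(G\alpha)\}$. Suppose that a local algorithm with $R$ passes solves the population problem. If it is transcript-private, then
\[
n\ge c\left(\frac{BGM}{\bar R\,\alpha^3}+\frac{BM\sqrt d}{\sqrt{\bar R}\,\eps\alpha^2}\right).
\]
If it is only point-private, then
\[
n\ge c\left(\frac{BGM}{\bar R\,\alpha^3}+\frac{BM\sqrt d}{\bar R\,\alpha^2\sqrt{\log(G/\alpha)}}+\frac{\sqrt{BGMd}}{\eps\alpha^{3/2}}\right).
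\]
Both statements also hold for the empirical problem when $n\ge CG^2/\alpha^2$.
\end{theorem}

The second statement shows that, for constant $\eps$, keeping the batches secret improves the one-pass rate by at most a logarithmic factor.

\subsection{The number of batch sizes}

When batches are privatized separately, their contributions to \eqref{eq:finger} are orthogonal. This yields a constraint on the batch sizes at every noise level.

\begin{lemma}\label{lem:profile}
Let $d\ge CA\ell$, and let $s\in[1,S]$ satisfy $(M^2/G)(S/s)\le\rho$. Take a batch-private algorithm that solves the population problem, and run it on the latch instance with noise level $s$. Put $w_t=|J_t|\eps/\sqrt d$. Let $\beta_t=w_t/S$ for one-point rounds and $\beta_t=w_t/s$ for all other rounds. Then
\[
\E\sum_t\min\{1,\beta_t^2\}\ge cA/s.
\]
\end{lemma}

A few batch sizes cannot meet all of these constraints efficiently.

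\begin{theorem}[Batch sizes]\label{thm:class}
Let $m\ge1$ and $d\ge C\ell\,BM/\alpha^2$. If a batch-private algorithm of class $m$ solves the population problem, then
\[
n\ge c\,\frac{BM\sqrt d}{\eps\alpha^2}\Big(\frac{G\rho}{M^2}\Big)^{1/m}.
\]
In particular, for $\rho=M^2/\alpha$,
\[
\alpha\ge c\,G^{\frac1{2m+1}}\,(BM\theta)^{\frac m{2m+1}}.
\]
\end{theorem}

\section{Matching the lower bounds}\label{sec:upper}

We use the oracles of \cite{GLOT23}, with the batch size as an argument. The oracle $\cO_1^b(x)$ averages $\nabla f_i(x)$ over $b$ fresh samples and adds $\cN(0,(\nu G/b)^2I)$. The oracle $\cO_2^b(x,x')$ averages $\nabla f_i(x)-\nabla f_i(x')$ and adds $\cN(0,(\nu M\|x-x'\|/b)^2I)$.

\begin{algorithm}[ht]
\caption{Spider of class $m$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} class $m$, noise multiplier $\nu$
\STATE Set $k=\lfloor m/2\rfloor$, $\gamma=S^{1/m}$, $Z=S+\nu\sqrt d$, $\eta=\alpha/(12M)$, $N=\lceil288BM/\alpha^2\rceil$, $x_0=0$
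\STATE For $0\le l\le k$, let $\tau_l$ be the largest power of two not exceeding $\gamma^{2l}$, and let $b_l=\lceil CmZ\gamma^{2l+1}\rceil$
\FOR{$t=0,\dots,N-1$}
\STATE Let $l\le k$ be the largest index such that $\tau_l$ divides $t$
\IF{$l<k$}
\STATE $\nabla_t=\nabla_{t-\tau_l}+\cO_2^{b_l}(x_t,x_{t-\tau_l})$
\ELSIF{$m$ is odd}
\STATE $\nabla_t=\cO_1^{b_k}(x_t)$
\ELSE
\STATE Let $\nabla_t$ be the average of $\lceil\gamma^2\rceil$ calls to $\cO_1^{b_{k-1}}(x_t)$
\ENDIF
\STATE $x_{t+1}=x_t-\eta\nabla_t/\|\nabla_t\|$, with $0/0=0$
\ENDFOR
\STATE {\bf Return:} a uniformly random one of $x_0,\dots,x_{N-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Population]\label{thm:upper}
With $\nu=C\sqrt{\log(2/\delta)}/\eps$, Algorithm~\ref{alg} is batch-private of class $m$. It solves the population problem using
\[
n=O\left(m^2\,\frac{BM}{\alpha^2}\Big(\frac G\alpha\Big)^{1/m}\Big(\frac G\alpha+\frac{\sqrt{d\log(2/\delta)}}\eps\Big)\right)
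\]
samples.
\end{theorem}

When $\sqrt d/\eps\ge G/\alpha$ and $\rho=M^2/\alpha$, this is within a factor $O(m^2\sqrt{\log(2/\delta)})$ of Theorem~\ref{thm:class}. At that value of $\rho$ every $\alpha$-FOSP is an $\alpha$-SOSP, so the hierarchy is tight for both notions. The choice $m=\lceil\log_2S\rceil$ matches the one-pass case of Theorem~\ref{thm:passes} up to logarithms, and it also serves for all larger classes. Reusing samples gives the rest of the tradeoff.

\begin{theorem}[Empirical]\label{thm:upperR}
Let $R$ be an integer with $\log_2(6n)\le R\le BM/(G\alpha)$. A transcript-private algorithm with $R$ passes solves the empirical problem whenever
\[
n\ge C\log^2\Big(\frac G\alpha\Big)\left(\frac{BGM}{R\,\alpha^3}+\frac{BM\sqrt{d\log(2/\delta)}}{\sqrt R\,\eps\alpha^2}\right).
\]
\end{theorem}

\section{Conclusion}

Each of the exponents $3/7$, $1/2$ and $2/3$ is optimal for a way of accessing the data. The first is optimal for the two fixed-batch oracles of \cite{GLOT23}, the second for one pass with private queries, and the third for unlimited passes with private queries. An improvement of the population rate beyond $\theta^{1/2}$ must therefore reuse samples, make non-private queries, or make exponentially many queries.

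We leave open whether one pass can beat $\theta^{1/2}$ when only the output is private. We also do not know the exponents of the hierarchy for constant $\rho$, where acceleration may help, or in dimension much smaller than $BM/\alpha^2$.

\appendix

\section{Omitted proof of Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:posterior}}

Let $P$ be the joint law of $(\xi,Y)$, and let $P_0$ be the product of its marginals. The law $P_0$ arises by resampling the one seed before running the mechanism. Hence $P\le e^\eps P_0+\delta$ and $P_0\le e^\eps P+\delta$ on all events.

Take densities $p,p_0$ with respect to $P+P_0$, and clip $p$ to $[e^{-\eps}p_0,e^\eps p_0]$. This gives a decomposition
\[
P-P_0=\phi P_0+\Delta,\qquad|\phi|\le2\eps,
\]
where the signed measure $\Delta$ satisfies $|\Delta|\le P+P_0$, and $|\Delta|$ has total mass at most $2\delta$.

Put $W=4D\log(e/\delta)$. Since $\E e^{\|\xi\|^2/4}\le e^D$, we have $\E(\|\xi\|^2-W)_+\le4e^{D-W/4}\le4\delta$. Therefore
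\[
\int\|\xi\|^2\,d|\Delta|\le2\delta W+8\delta\le16\eps^2.
\]

For (a), let $\mu=\E[\xi\mid Y]$ and $V=\E\|\mu\|^2$. Under $P$, the mean of $\ip\mu\xi$ is $V$. Under $P_0$, its mean is zero and its second moment is at most $V$. By Cauchy--Schwarz,
\[
V=\int\ip\mu\xi\,d(P-P_0)\le2\eps\sqrt V+\sqrt{2V}\cdot4\eps\le8\eps\sqrt V.
\]

For (b), use $P\le3P_0+|\Delta|$. Under $P_0$, the Gaussian maximal inequality gives the bound $\sqrt{2\log2T}$. The remaining term is at most $\int\|\xi\|\,d|\Delta|\le4\eps\sqrt{2\delta}\le C$. \qed

\section{Omitted proofs of Section~\ref{sec:lower}}

Call a quantity \emph{negligible} if it is at most $C(nQSd/\eps)^Ce^{-cd/K}$. Recall that $K\le T\le S^2$. By increasing the constant in $d\ge CK\ell$, any of the finitely many negligible quantities below can be made smaller than any prescribed constant multiple of $(\eps/S)^2$.

\subsection{Proof of Lemma~\ref{lem:chains}}

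Write $\sigma=\sigma_{1/3,2/3}$ and $\Psi=\sigma_{1/2,1}$, and let $\Phi(w)=250+\int_0^w(1-\sigma_{1,2})$. The function $\Phi$ is nondecreasing, equals $250+w$ for $w\le1$, and is constant for $w\ge2$. It is positive on $[-240,240]$. In each construction, $\kappa$ is a sufficiently large absolute constant.

\paragraph{The clock chain.}
Define a partition of unity in the variable $h$ by
\[
p_0=1-\sigma(h),\qquad p_j=\sigma(h-j+1)-\sigma(h-j)\quad(0<j<T),\qquad p_T=\sigma(h-T+1).
\]
On a neighborhood of $[j-1,j]$, only $p_{j-1}$ and $p_j$ can be nonzero. Also $p_0=1$ for $h\le1/3$, and $p_T=1$ for $h\ge T-1/3$. Put $a_0=2$, and define
\[
\Sigma=\sum_{j=0}^Tp_j\Psi(a_j),\qquad \mathrm{cap}(h)=\int_0^h(1-\sigma_{T,T+1}),\qquad g_j=(p_{j-1}+p_j)\Psi(a_{j-1}),
\]
\[
H=\kappa\big(h-2\,\mathrm{cap}(h)\,\sigma(\Sigma)\big)-\sum_{j=1}^T(p_{j-1}+p_j)\big[\Psi(a_{j-1})\Phi(a_j)+\Psi(a_j)\Phi(a_{j-1})\big].
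\]

On $\cR_j$ we have $\Psi(a_k)=0$ for all $k\ge j$. So the gates and the summands of $H$ with index above $j$ vanish, and the $j$th summand equals $g_j(250+a_j)$. This gives (i).

For $h$ near $[j-1,j]$, only $g_{j-1},g_j,g_{j+1}$ and $a_{j-2},\dots,a_{j+1}$ can occur. The two unbounded ranges of $h$ involve fewer. This gives (iv).

For $h<1/3$, the first term of $H$ equals $-\kappa h$. For $h\ge0$, we have $0\le\mathrm{cap}(h)\le T+1$. The derivative bounds and the inequality $H(0)-H\le CT$ follow. Every term of $H$ is nonincreasing in each of $a_1,\dots,a_T$, and is constant in $a_j$ for $a_j\ge2$. This gives (iii).

It remains to bound the gradient on $\cR_T$. There $\Sigma=0$ for $h\ge T$, and $\Sigma=1$ for $h\le0$. There are two cases.
\begin{itemize}
\item Suppose $\Sigma\notin(1/3,2/3)$. Then $\sigma'(\Sigma)=0$ and $\sigma(\Sigma)\in\{0,1\}$, and the value $1$ occurs only if $h<T$. So the first term of $H$ has $h$-derivative $\pm\kappa$. The $h$-derivative of the sum is bounded independently of $\kappa$. Hence $|\partial_hH|\ge1$.
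\item Suppose $\Sigma\in(1/3,2/3)$. Then $h\in[j-1,j]$ for some $1\le j\le T$, and $\Sigma$ is a convex combination of $\Psi(a_{j-1})$ and $\Psi(a_j)$. Label these two indices $k,k'$ so that $\Psi(a_k)\le\Psi(a_{k'})$. Then $\Psi(a_k)<2/3$, so $a_k<1$ and $k\ne0$. Also $\Psi(a_{k'})>1/3$. By the monotonicity of every term,
\[
\partial_{a_k}H\le-\Psi(a_{k'})\Phi'(a_k)\le-1/3.
\]
\end{itemize}

\paragraph{The latch chain.}
Let $\chi=1-\sigma_{3,4}$, and define
\[
\Omega(w)=\kappa\int_0^w\sigma_{1/4,1/2}(|v|)\,(1-\sigma_{4,5}(v))\,dv,\qquad \Sigma_j=\sum_{k<j}\chi(\hat a_k),
\]
\[
g_j=(1-\sigma_{1,2}(\hat a_j))(1-\sigma(\Sigma_j)),\qquad
H=-\sum_j\Omega(\hat a_j)-\sum_jg_j\big[\Phi(a_j)+\Psi(a_j)(1+\sin\hat a_j)\big].
\]

On the closed support of $g_j$ we have $\hat a_j\le2$ and $\Sigma_j\le2/3$. The latter forces $\hat a_k>3$ for all $k<j$. So these supports are pairwise disjoint.

Since $\chi\ge0$ has bounded second derivative, $(\chi')^2\le2\|\chi''\|_\infty\,\chi$. Hence $\|\nabla\Sigma_j\|^2\le C\Sigma_j\le C$ on the support of $g_j$. The second and third derivatives of $\Sigma_j$ are diagonal with bounded entries, so they have bounded operator norm. This proves (iv). It also shows that the first three derivatives of the second sum in $H$ are bounded independently of $\kappa$. The first sum is separable, and the stated derivative bounds follow. Since $\Omega\le5\kappa$, we have $H(0)-H\le CT$.

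On $\cR_j$ we have $\Omega(\hat a_k)=0$ for $k\ge j$. We also have $\chi(\hat a_j)=1$, so $g_k=0$ for $k>j$. Finally, $g_j=1-\sigma(\Sigma_j)$ and the $j$th bracket equals $250+a_j$. This gives (i).

For (iii), note that $H$ is nonincreasing in $a_j$ and constant in it for $a_j\ge2$. Also $\partial_{\hat a_j}H=0$ for $\hat a_j\ge5$, and $\partial_{\hat a_j}H\le-\kappa+C<0$ for $\hat a_j\le-5$.

For the gradient bound on $\cR_T$, let $j$ be the first index with $\hat a_j<4$. If $|\hat a_j|\ge1/2$, then $\Omega'(\hat a_j)=\kappa$, so $\partial_{\hat a_j}H\le-1$. Otherwise $g_j=1$ on a neighborhood of the point. In that case $\partial_{a_j}H\le-1$ if $a_j\le1$, and $\partial_{\hat a_j}H\le-\cos\hat a_j\le-1/3$ if $a_j>1$. \qed

\subsection{Proof of Lemma~\ref{lem:instance}}

The singular values of a $d\times k$ standard Gaussian matrix lie in $[\sqrt d-\sqrt k-t,\sqrt d+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver12}. A union bound gives the estimate for $\Pr[\cG^c]$. Now assume $\cG$. Then $\|u_j\|\le2$ for all $j$, and $\|a\|_\infty\le240$ at every point.

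\paragraph{Regularity.}
By (iv), locally only four consecutive $u_j$ enter $H$ and the gates. So all the matrices that occur in the chain rule have norm at most $2$. For the clock chain, the first three derivatives of $\bar F$ have norm at most $CT$, and $T\le A/S\le S=s$.

For the latch chain, $\|\nabla\bar F\|\le C\sqrt T\le CS$. Its second and third derivatives have norm at most $C$. Indeed, the only large factors are $\nabla_{\hat a}H$ and $\hat\Lambda$, which are $O(\sqrt T)$. They multiply higher derivatives of $\pi_{\hat L}$ and $\varphi_{\hat L}$, which are $O(1/\hat L)$.

The sum in \eqref{eq:loss} has at most three terms locally, and $\|\tilde z_{ij}-u_j\|\le6s$. Thus for an absolute constant $C_1\ge1$ and every seed,
\begin{equation}\label{eq:regular}
\|\nabla\bar f_i\|\le C_1S,\qquad\|\nabla^2\bar f_i\|\le C_1s,\qquad\|\nabla^3\bar f_i\|\le C_1s.
\end{equation}

\paragraph{The gradient of $\bar F$.}
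Let $p=\sum_j(\partial_{a_j}H)u_j$, so that $\frac12\|\nabla_aH\|\le\|p\|\le2\|\nabla_aH\|$. If $\|y\|\ge2L$, then $\|\nabla_y\bar F\|\ge\Lambda-\|p\|\ge1$.

Otherwise $\nabla_y\bar F=p+\mu y$, where $\mu\ge0$, and $\mu=0$ unless $\|y\|\ge L=40$. In the latter case, (iii) and (iv) give
\[
-\ip py=-\sum_ja_j\partial_{a_j}H\le5\|\nabla_aH\|_1\le10\|\nabla_aH\|\le\tfrac12\|p\|\,\|y\|.
\]
In either case $\|p+\mu y\|\ge\|p\|/2\ge\|\nabla_aH\|/4$. For the latch chain, the same argument applies to $\hat y$, with $\sqrt T$ in place of $\sqrt4$. By (ii), $\|\nabla\bar F\|\ge1/12$ on $\cR_T$. Also $\bar F(0)-\inf\bar F\le CT$.

\paragraph{The risks.}
By symmetry $\E\tilde\zeta_i=0$. So the population risk, before rescaling, is
\[
\bar F-\sum_jg_j\ip{\Delta_j}{\pi_L(y)},\qquad\Delta_j=\E\tilde z_{ij}-u_j.
\]
A hint is truncated only if $\|\xi_{ij}\|>2\sqrt d$. Hence $\|\Delta_j\|\le Cse^{-cd}$, which is negligible.

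For the clock chain, the empirical risk has the same form with $\Delta_j=\frac1n\sum_i\tilde z_{ij}-u_j$. Except with negligible probability, no hint is truncated and $\|\Delta_j\|\le2s/\sqrt n$ for all $j$.

In both cases, the perturbation and its gradient are everywhere at most $C\max_j\|\Delta_j\|\le1/24$. After enlarging $C_1$, the risk therefore has initial gap at most $C_1T$, and its gradient has norm at least $1/24$ on $\cR_T$.

\paragraph{Rescaling.}
Set $C_0=25C_1$. By \eqref{eq:regular}, the first three derivatives of $f_i$ have norms at most
\[
C_0\alpha S=G,\qquad \frac{C_0\alpha s}r=M,\qquad \frac Mr=\frac{M^2}G\cdot\frac Ss.
\]
The initial gap is at most $C_0\alpha rT=(C_0\alpha)^2sT/M\le B$. On $\cR_T$, the gradient has norm at least $25\alpha/24>\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:finger}}

Fix $j$. Let $\cE_j$ be the event that $q_j$ is finite and candidate $q_j$ triggers $j$. Put $e^*_j=v_{q_j}/120$ on $\cE_j$, and $e_j^*=0$ otherwise. We take $e_j=\one_\cG\,e_j^*$.

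\paragraph{Step 1: a shadow run.}
Let $H^\circ$ and $g_k^\circ$ denote $H$ and $g_k$ with $a_l$ and $\hat a_l$ set to zero for all $l\ge j$. By (i), on $\cR_j$ we have
\[
H-\sum_kg_k\ip{\tilde z_{ik}-u_k}{\pi_L(y)}
=H^\circ-\sum_{k<j}g^\circ_k\ip{\tilde z_{ik}-u_k}{\pi_L(y)}-g_j^\circ\ip{\tilde z_{ij}}{\pi_L(y)}.
\]
Substitute the right side into \eqref{eq:loss} at all points, and run the algorithm on the resulting losses with the same coins. We call this the shadow run. It depends on $u_j$ only through the hints $z=(z_{ij})_{i\le n}$. It does not depend on $u_k$ for $k>j$, on $\hat u_k$ for $k\ge j$, or on the variables $\omega$.

Since $\cR_j$ is open, the two runs receive the same answers at points of $\cR_j$. By \eqref{eq:before} and induction on rounds, they name the same batches and points up to and including round $t_j$. In particular, $q_j$, $e_j^*$ and $\cC$ may be computed from the shadow run.

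\paragraph{Step 2: the event $\cE_j$ is likely.}
By hypothesis and \eqref{eq:before}, $q_j\le q_T<\infty$ with probability at least $0.62$. If $q_j<\infty$ and $\cE_j$ fails, then in the shadow run either some candidate triggers an index $k>j$, or some point has $|\hat a_k|\ge1/4$ for an index $k\ge j$.

By the independence noted in Step 1, a given candidate triggers a given $k>j$ with probability at most
\[
\E e^{\lambda(\ip{u_k}{v_q}-1/4)}\le\exp\Big(-\frac\lambda4+\frac{120^2\lambda^2}{2d}\Big)\le e^{-\lambda/8}.
\]
For the latch chain and $k\ge j$, a given point has $|\hat a_k|\ge1/4$ with probability at most $2e^{-cd/T}$. For the clock chain this never happens. The union of all these events has negligible probability. Hence $\Pr[\cE_j]\ge0.6$, and $\Pr[\cE_j\cap\cC]\ge0.35$.

\paragraph{Step 3: integration by parts.}
Condition on all the underlying independent variables other than $u=u_j$, $(\xi_{ij})_i$ and $(\omega_{qj})_q$. Use $(u,z)$ as coordinates in place of $(u,(\xi_{ij})_i)$. The shadow candidates $v_q$ are functions of $z$ alone. Put
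\[
\psi_q=\psi(\ip u{v_q}),\qquad \phi_q=\psi_q\prod_{p<q}(1-\psi_p).
\]
Given $(u,z)$, the number $\phi_q$ is the probability that $q$ is the first candidate to trigger $j$.

Let $\chi_q$ be the indicator of the following two conditions. First, no candidate before $q$ meets the definition of $q_j$ for a reason other than triggering $j$. Second, $\cC$ holds when $q_j$ is set equal to $q$. Neither condition involves $u$. In particular, once $q_j=q$ is given, $q_{j-1}$ is the smaller of $q$ and the first candidate that triggers $j-1$ or has $|\hat a_{j-1}|\ge1/4$. So $\chi_q$ is a function of $z$, and
\[
\mathbf e(u,z):=\E[\one_\cC\,e_j^*\mid u,z]=\frac1{120}\sum_q\chi_q\phi_qv_q.
\]
This field is bounded and Lipschitz in $u$.

The density of $(u,z)$ is proportional to $\exp\big(-\frac d2\|u\|^2-\frac d{2s^2}\sum_i\|z_{ij}-u\|^2\big)$. Its logarithmic gradient in $u$ is $-du+\frac{\sqrt d}s\sum_i\xi_{ij}$. Integrating by parts in $u$ at fixed $z$, and then removing the conditioning, gives
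\begin{equation}\label{eq:stein}
\frac{\sqrt d}s\sum_i\E\big[\one_\cC\ip{e_j^*}{\xi_{ij}}\big]=d\,\E\ip{\mathbf e}u-\E\,\mathrm{div}_u\mathbf e.
\end{equation}

We bound the two terms on the right. Since $\lambda\ge1$, we have $\psi(w)(1/8-w)_+\le e^{-\lambda/8}$ for all $w$. As $\phi_q\le\psi_q$, it follows that
\[
\E\ip{\mathbf e}u\ge\frac1{120}\Big(\frac18\Pr[\cE_j\cap\cC]-2Qe^{-\lambda/8}\Big)\ge\frac1{3000}.
\]

For the divergence, $\|\nabla_u\psi_p\|\le120\lambda\psi_p$ almost everywhere. Apply the product rule to each $\phi_q$, and collect the terms containing $\nabla_u\psi_p$. This gives
\[
\sum_q\|\nabla_u\phi_q\|\le\sum_p\|\nabla_u\psi_p\|\prod_{l<p}(1-\psi_l)\Big(1+\sum_{q>p}\psi_q\prod_{p<l<q}(1-\psi_l)\Big).
\]
The inner sum is at most one. Hence
\[
|\mathrm{div}_u\mathbf e|\le\sum_q\|\nabla_u\phi_q\|\le240\lambda\sum_p\phi_p\le240\lambda.
\]
Since $240\cdot10^{-6}<1/3000$, the right side of \eqref{eq:stein} is at least $cd$.

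The seeds are independent of $\cG$. So replacing $e_j^*$ by $e_j$ changes the sum in \eqref{eq:stein} by at most $n\sqrt d\,\Pr[\cG^c]$, which is negligible. This proves the inequality in \eqref{eq:finger}.

\paragraph{Step 4: unread hints.}
Return to the real run and the original independent variables. Vary $\xi_{ij}$ while keeping all the others fixed. Answers before round $t_{j-1}$ do not change, because $g_j=0$ on $\cR_{j-1}$; for $j=1$ there are no such answers. So the run is unchanged until sample $i$ first answers in a round $t\ge t_{j-1}$.

The stage of a round is determined when its points are named, before its answers arrive. Hence $\one\{i\notin I_j\}\one_\cC\,e_j$ does not depend on $\xi_{ij}$, and its inner product with $\xi_{ij}$ has mean zero. This gives the equality in \eqref{eq:finger}.

For the same reason, the event $\{i\in I_j\}$ does not depend on $\xi_{ij}$. So the diagonal terms of $\E\|\Xi_j\|^2$ sum to $d\,\E|I_j|$. Order $I_j$ by the first round of use in stage $j$, breaking ties by index. The event that $i',i\in I_j$ and $i'$ precedes $i$ does not depend on $\xi_{ij}$ either. So all the cross terms vanish. \qed

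\subsection{Proof of Theorem~\ref{thm:passes}}

Use the clock instance, so that $s=S$ and $A/2\le TS\le A$. By Lemma~\ref{lem:instance}, its losses are admissible on $\cG$. In both the population and the empirical case, the algorithm names a point outside $\cR_T$ with probability at least $0.62$. Apply Lemma~\ref{lem:finger} with $\cC$ the sure event. Put $R'=\min\{R,T\}\le\bar R$. Each index belongs to at most $R'$ of the sets $I_j$.

\paragraph{The statistical term.}
By Cauchy--Schwarz, $cS\sqrt d\le(\E\|\Xi_j\|^2)^{1/2}=(d\,\E|I_j|)^{1/2}$. Summing over $j$ gives
\[
R'n\ge\sum_j\E|I_j|\ge cTS^2\ge cAS.
\]

\paragraph{Transcript privacy.}
Summing \eqref{eq:finger} over $j$ gives
\begin{equation}\label{eq:sum}
cA\sqrt d\le\sum_{i=1}^n\E\sum_{j=1}^T\one\{i\in I_j\}\ip{e_j}{\xi_{ij}}.
\end{equation}
Condition on a value of $\cH$ for which $\cG$ holds. The vector $(\one\{i\in I_j\}e_j)_j\in\R^{Td}$ is then a function of the transcript, and its norm is at most $\sqrt{R'}$. Since $T\le G/\alpha$, Assumption~\ref{ass} allows us to apply Lemma~\ref{lem:posterior}(a) to $(\xi_{ij})_j$, with $D=Td$. So the $i$th term of \eqref{eq:sum} is at most $8\eps\sqrt{R'}$. Hence $n\ge cA\sqrt d/(\eps\sqrt{R'})$.

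\paragraph{Point privacy.}
Given $\cH$, the $e_j$ are still functions of a private output, although the $I_j$ need not be. By Lemma~\ref{lem:posterior}(b), the $i$th term of \eqref{eq:sum} is at most
\[
R'\,\E\max_j|\ip{e_j}{\xi_{ij}}|\le CR'\sqrt{\log2T}.
\]
Hence $n\ge cA\sqrt d/(R'\sqrt{\log 2T})$.

By the equality in \eqref{eq:finger}, we may also delete the indicators from \eqref{eq:sum}. The vector $(e_j)_j$ has norm at most $\sqrt T$, so Lemma~\ref{lem:posterior}(a) gives $cA\sqrt d\le8n\eps\sqrt T$. Hence $n\ge c\sqrt{ASd}/\eps$. Substituting the values of $A$ and $S$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:profile}}

By Lemma~\ref{lem:instance}, the losses are admissible on $\cG$, and Lemma~\ref{lem:finger} applies. Fix $j$.

Let $\cF_t$ be generated by $\cH$, the public coins and $Y_1,\dots,Y_{t-1}$. The batch, points, type and stage of round $t$ are $\cF_t$-measurable. Given $\cF_t$, the seeds in $J_t$ are independent and have their original distribution. Define
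\[
\mu_t=\E\Big[\sum_{i\in J_t}\xi_{ij}\ \Big|\ \cF_{t+1}\Big].
\]
These vectors are martingale differences. Later messages depend on batch $t$ only through $Y_t$. So conditioning on the full history $\cF_\infty$ in place of $\cF_{t+1}$ gives the same $\mu_t$. We claim that, on $\cG$,
\begin{equation}\label{eq:increment}
\E[\|\mu_t\|^2\mid\cF_t]\le Cs^2d\,\beta_t^2.
\end{equation}
In proving this we condition on $\cF_t$ throughout.

\paragraph{General rounds.}
Lemma~\ref{lem:posterior}(a) and the triangle inequality in $L^2$ give the bound $64|J_t|^2\eps^2=64s^2d\beta_t^2$.

\paragraph{One-point rounds.}
Let $x$ be the point, and fix $i\in J_t$. Without truncations, the gradient of $\bar f_i$ at $x$ would be
\[
\Gamma=\nabla\bar F(x)+(sW\xi_i+S\zeta_i)/\sqrt d,\qquad\xi_i=(\xi_{ik})_{k\le T}.
\]
Here $W$ is a fixed matrix, and $\|W\|\le C$ by property (iv). Write $\xi_{ij}=\xi^\parallel+\xi^\perp$, where $\xi^\parallel=\E[\xi_{ij}\mid\Gamma]$. Both parts are centered Gaussian vectors, and $\xi^\perp$ is independent of $\Gamma$. The covariance of $\xi^\parallel$ is a principal block of
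\[
s^2W^\top(s^2WW^\top+S^2I)^{-1}W\preceq(Cs/S)^2I.
\]
Applying Lemma~\ref{lem:posterior}(a) to a multiple of $\xi^\parallel$ gives $\E\|\E[\xi^\parallel\mid Y_t]\|^2\le C\eps^2s^2/S^2$.

The true gradient $\Gamma^*=\nabla\bar f_i(x)$ differs from $\Gamma$ with probability $p\le(T+1)e^{-cd}$. Let $\mu=\E[\xi^\perp\mid\Gamma^*]$. Choose a measurable map $e$ into the unit ball with $\ip{e(\Gamma^*)}\mu=\|\mu\|$. Since $\E\ip{e(\Gamma)}{\xi^\perp}=0$,
\[
\E\|\mu\|=\E\ip{e(\Gamma^*)-e(\Gamma)}{\xi^\perp}\le2\sqrt{pd}.
\]
Therefore
\[
\E\|\mu\|^2\le\big(\E\|\mu\|\cdot\E\|\mu\|^3\big)^{1/2}\le Cp^{1/4}d.
\]
This is negligible, and so at most $\eps^2/S^2$. The message $Y_t$ depends on seed $i$ only through $\Gamma^*$. By Jensen's inequality, $\E\|\E[\xi^\perp\mid Y_t]\|^2\le\eps^2/S^2$ as well. Adding the two parts and summing over $i\in J_t$ in $L^2$ gives the bound $C|J_t|^2\eps^2s^2/S^2$. This is \eqref{eq:increment}.

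\paragraph{The cost of a stage.}
For a constant $c_1\in(0,1)$, let $\cC$ be the event that the sum of $\beta_t^2$ over stage $j$ is at most $c_1$. Let $\iota_t$ be the indicator that $\cG$ holds, round $t$ is in stage $j$, and the partial sum through round $t$ is at most $c_1$. Then $\iota_t$ is $\cF_t$-measurable, and $\sum_t\iota_t\beta_t^2\le c_1$.

Both $e_j$ and $\cC$ are $\cF_\infty$-measurable. On $\cC\cap\cG$ we have $\E[\Xi_j\mid\cF_\infty]=\sum_t\iota_t\mu_t$. By orthogonality and \eqref{eq:increment},
\[
\E\big[\one_\cC\ip{e_j}{\Xi_j}\big]\le\Big(\E\Big\|\sum_t\iota_t\mu_t\Big\|^2\Big)^{1/2}\le C\sqrt{c_1}\,s\sqrt d.
\]
For small enough $c_1$, this contradicts \eqref{eq:finger} unless $\Pr[\cC]<3/4$. So the sum of $\min\{1,\beta_t^2\}$ over stage $j$ has expectation at least $c_1/4$. The $T\ge A/(2s)$ stages are disjoint, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

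Put $s_0=\max\{1,SM^2/(G\rho)\}$, $\gamma=(S/s_0)^{1/m}$ and $k=\lfloor m/2\rfloor$. Lemma~\ref{lem:profile} applies to every $s\in[s_0,S]$. Let $\mathcal W$ be the set of the $k$ permitted batch sizes, each multiplied by $\eps/\sqrt d$.

On a logarithmic scale, the closed interval $[s_0,s_0\gamma^{2k}]$ has length $2k\log\gamma$. Each open interval $(w/\gamma,w\gamma)$, for $w\in\mathcal W$, has length $2\log\gamma$. So these $k$ intervals do not cover it. Choose an uncovered $s$. Then
\[
\min\{s/w,\,w/s\}\le1/\gamma\qquad\text{for all }w\in\mathcal W.
\]
If $m$ is odd, we also have $s/S\le1/\gamma$.

Every round has $\beta_t\le w_t/s$. So a round with $w_t\in\mathcal W$ satisfies
\[
s\min\{1,\beta_t^2\}\le w_t\min\{s/w_t,\,w_t/s\}\le w_t/\gamma.
\]
Any other round with a nonempty batch is a one-point round, and then $m$ is odd. Such a round satisfies
\[
s\min\{1,\beta_t^2\}\le s\beta_t=w_ts/S\le w_t/\gamma.
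\]
The batches are disjoint, so $\sum_tw_t\le n\eps/\sqrt d$. Lemma~\ref{lem:profile} now gives $cA\le n\eps/(\gamma\sqrt d)$. Finally, since $\rho\le M^2/\alpha$,
\[
\gamma^m=\min\{S,\,G\rho/M^2\}\ge G\rho/(C_0M^2).
\]
This proves the first bound. The second follows by solving for $\alpha$. \qed

\section{Omitted proofs of Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:upper}}

The two batch averages have sensitivities $2G/b$ and $2M\|x-x'\|/b$. So each call is $(\eps,\delta)$-DP by the Gaussian mechanism \cite{DR14}. The batch sizes are $b_0,\dots,b_{k-1}$, together with $b_k$ in one-point rounds if $m$ is odd. Hence the algorithm has class $m$. Call a step with $l=k$ a \emph{restart}, and write $F=F_\cP$.

\paragraph{Estimation error.}
Given the past, a call with batch size $b$ is unbiased. Its mean squared error is at most $G^2V(b)$ for $\cO_1$, and at most $M^2\|x-x'\|^2V(b)$ for $\cO_2$, where $V(b)=1/b+\nu^2d/b^2$. Let $C_2\ge1$ be the constant in the definition of $b_l$. Every size that is used has $\gamma^{2l+1}\le S\le Z$, so
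\[
V(b_l)\le\frac2{C_2m\gamma^{4l+2}}.
\]

Unrolling the recursion writes $\nabla_t$ as one restart plus at most $\tau_{l+1}/\tau_l\le2\gamma^2$ differences of each level $l<k$. A difference of level $l$ spans a distance of at most $\eta\gamma^{2l}$. The errors of these calls are martingale differences at deterministic times, so they are orthogonal. Level $l$ therefore contributes at most
\[
2\gamma^2\cdot(M\eta)^2\gamma^{4l}\cdot V(b_l)\le\frac{\alpha^2}{C_2m}
\]
to the mean squared error. For either parity of $m$, the restart contributes at most $2G^2/(C_2S^2)=2C_0^2\alpha^2/C_2$. For large $C_2$, we obtain $\E\|\nabla_t-\nabla F(x_t)\|\le\alpha/24$ for all $t$.

\paragraph{Descent.}
By the triangle inequality,
\[
\ip{\nabla F(x_t)}{\nabla_t/\|\nabla_t\|}\ge\|\nabla F(x_t)\|-2\|\nabla_t-\nabla F(x_t)\|.
\]
Combining this with smoothness and summing over $t$ gives
\[
\frac1N\sum_{t<N}\E\|\nabla F(x_t)\|\le\frac B{\eta N}+\frac{2\alpha}{24}+\frac{M\eta}2\le\frac\alpha6.
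\]
By Markov's inequality, the output is an $\alpha$-FOSP with probability at least $5/6$.

\paragraph{Samples.}
Level $l<k$ is used at most $N/\tau_l\le2N/\gamma^{2l}$ times, so it consumes $O(mNZ\gamma)$ samples. Since $\tau_k\le S\le N$, there are at most $4N/\gamma^{2k}$ restarts. Each consumes $O(mZ\gamma^{2k+1})$ samples. The total is $O(m^2NZ\gamma)$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:upperR}}

Run Algorithm~\ref{alg} with $m=\lceil\log_2S\rceil$, so that $\gamma\le2$, and with $\nu=C\sqrt{R\log(2/\delta)}/\eps$. Draw each batch in advance, independently and with public coins, as a uniformly random subset of $[n]$ of the required size. Abort if some index lies in more than $R$ batches.

The hypothesis gives $n\ge Cm^2NZ/R$. The batch sizes sum to $O(m^2NZ)$, which is therefore at most $nR/6$. Each batch has size $O(mZS)$, which is at most $n$ because $R\le N/S$. The number of batches containing a given index is a sum of independent indicators with mean at most $R/6$. By the Chernoff bound, the algorithm aborts with probability at most $n2^{-R}\le1/6$.

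Fix a schedule on which it does not abort. Each record then enters at most $R$ Gaussian mechanisms, each with ratio of sensitivity to standard deviation at most $2/\nu$. Their adaptive composition is $(2R/\nu^2)$-zero-concentrated DP, and $\varrho$-zero-concentrated DP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP \cite{BS16}. So the transcript is $(\eps,\delta)$-DP.

For accuracy, consider the run with the abort rule removed. Each call is conditionally unbiased for $F_\cD$, and sampling without replacement within a batch does not increase its variance. The proof of Theorem~\ref{thm:upper} thus gives success probability at least $5/6$. Restoring the abort rule leaves at least $2/3$. \qed

\end{document}
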